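# RANKING FROM COUNTEREXAMPLES BY MAJORITY VOTE: THE EXACT QUERY COMPLEXITY FOR AT MOST SEVEN ITEMS, WITHOUT A COMPUTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner guesses linear orders on $n$ items, and after each wrong guess an adversary truthfully names a misordered pair. Let $Q(n)$ be the optimal worst-case number of guesses, the correct one included. A recent paper obtains
$$Q(1),\dots,Q(7)=1,\ 2,\ 3,\ 5,\ 7,\ 10,\ 12$$
from machine-checked certificates, found by searching more than six million posets. We prove these values by hand. One learner attains them all: it orders each pair as the majority of the surviving rankings does. An exchange argument shows that this majority has no cycle on at most seven items. Halving then gives the upper bounds for $n\le6$, and a count in twelve small posets saves the extra round at $n=7$. The lower bounds come from binary insertion and one five-move opening. The proof is self-contained.

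## 1. Introduction

**The game.** In the model of Alon, Moran and Moran [2], a ranking of $n$ items is hidden and the learner proposes one ranking per round. The oracle confirms a correct proposal, which ends the game. Otherwise it returns a pair of its choice on which the proposal and the target disagree. We treat truthful oracles and deterministic learners, and we count the confirming round.

**What this paper does.** We reprove the main result of Korea Superintelligence Labs [1], which is the middle row below.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $Q(n)$ | 1 | 2 | 3 | 5 | 7 | 10 | **12** |
| $\lfloor\log_2 n!\rfloor+1$ | 1 | 2 | 3 | 5 | 7 | 10 | 13 |

The proof in [1] is the only earlier one we know for $n=7$. It uses a strategy table of 229 entries and an adversary table of 36, checked by a program and not printed, with separate tables for smaller $n$. Here the learner's strategy is one sentence, the adversary's is a few lines, and the whole verification is on the page.

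**Earlier work on the same ideas.** The values for $3\le n\le6$ were computed by Azad, Chikalov, Hussain and Moshkov [3], in a model that [1] identifies with this one. Our learner is the classical halving algorithm [4, 9], and our adversary follows a mistake tree in Littlestone's sense [9]. Both devices appear in [2, §2], where majority cycles are named as the obstacle to halving. The inequality $Q(P)\le\lfloor\log_2e(P)\rfloor+1$ for at most seven points, and the binary shape of optimal adversaries, are reported in [1] as computed observations.

Majority cycles among the linear extensions of a poset do exist [5], but Gehrlein and Fishburn [6] found by exhaustive search that they need nine points. So the statement of Theorem 3.3 is known. We give it a direct proof, so that no enumeration is hidden in a citation.

Several smaller ideas are borrowed. Lemma 3.2 combines the folklore exchange of two poset elements with the reflection of a lattice-path excursion. Ties forced by symmetry are in [10, Propositions 2.3 and 2.6], and the exclusion of comparable pairs from a majority triangle is in [7, Proposition 7]. The pruning in Section 5 is the efficiency argument of minimum-comparison sorting [8] with its inequality reversed.

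**Results.**

- *Method* (Section 3). On at most seven items, the majority relation always extends to a legal proposal.
- *At most six items* (Section 4). The halving bound is exact.
- *Seven items* (Section 5). The majority learner beats the halving bound by one round, however it breaks ties, and this is optimal.

## 2. Preliminaries

The counterexamples received so far generate a poset $P$, the *position*, whose order we write $<$. The surviving targets are its $e(P)$ linear extensions. Let $Q(P)$ be the least number of proposals that guarantees a confirmation from $P$, so that $Q(n)$ is the value of the $n$-element antichain.

Write $u\prec v$ when $u$ precedes $v$ in a given extension, and let $N(u,v)$ count the extensions in which it does. The *majority relation* is
$$u\to v\quad\Longleftrightarrow\quad N(u,v)>e(P)/2 .$$
The *dual* of $P$ has every relation reversed, and hence every majority arc reversed.

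A pair is *tied* if $N(u,v)=N(v,u)$. This happens when an automorphism exchanges $u$ and $v$. It also happens when an isomorphism from $P$ to its dual fixes both: apply it to an extension and read the result backwards.

A word denotes a chain, and brackets denote the poset generated by the listed chains. Thus $[abc,ad]$ is generated by $a<b<c$ and $a<d$. Unlisted items are isolated.

## 3. The two strategies and acyclicity of the majority

The oracle maintains a poset containing everything it has revealed, and may privately add relations to it. It *splits* an incomparable pair by returning that pair and adding the orientation opposite to the learner's. This is possible whatever the proposal is.

**Proposition 3.1 (Splitting).**

1. *If the oracle can guarantee $m$ splits from $P$, then $Q(P)\ge m+1$.*
2. *If an item can still occupy $g$ consecutive gaps of a chain, the oracle can guarantee $\lfloor\log_2g\rfloor$ splits between that item and the chain.*

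*Proof.* (1) Take any extension of the final poset as the target. All $m$ answers were truthful, so the first $m$ proposals were wrong. (2) Split the item against a middle item of its range. At least $\lfloor g/2\rfloor$ gaps remain, and we repeat. □

For the learner we need a way to compare two chains. Let $X=(x_1<\dots<x_r)$ and $Y=(y_1<\dots<y_r)$ be disjoint. Say that $X$ *leads* $Y$ if no item of $Y$ is below an item of $X$ and, for every $j$ and every $t\notin X\cup Y$,
$$t<x_j\ \Rightarrow\ t<y_j,\qquad\qquad y_j<t\ \Rightarrow\ x_j<t. \tag{1}$$

**Lemma 3.2 (Exchange).** *If $X$ leads $Y$, then for every $i$ and every $t\notin X\cup Y$,*
$$N(y_i,x_i)\le N(x_i,y_i)\qquad\text{and}\qquad N(y_i,t)\le N(x_i,t).$$

*Proof.* Take an extension with $y_i\prec x_i$. Divide $1,\dots,r$ into blocks by cutting after $j$ whenever both of $x_j,y_j$ precede both of $x_{j+1},y_{j+1}$. If there is no cut after $j$, these four items occur as $y_jy_{j+1}x_jx_{j+1}$ or as $x_jx_{j+1}y_jy_{j+1}$. Hence $y_j\prec x_j$ throughout the block of $i$. Exchange $x_j$ with $y_j$ for every $j$ in that block.

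Both chains stay in order. Items of $X$ move only earlier and items of $Y$ only later, so relations of the forms $x_j<t$, $t<y_j$ and $x_j<y_k$ are respected. Relations $t<x_j$ and $y_j<t$ are respected by (1). So the result is an extension. It has the same blocks, which makes the map injective.

The map exchanges the places of $x_i$ and $y_i$ and fixes that of $t$. This gives the first inequality. It also shows that the order $y_i\prec t\prec x_i$ is at most as frequent as $x_i\prec t\prec y_i$, which is equivalent to the second. □

**Theorem 3.3.** *The majority relation of a poset on at most seven items is acyclic.*

*Proof.* Suppose that $\Gamma$ is a shortest directed cycle, so $|\Gamma|\ge3$. It is an antichain. Indeed, if $u<v$ on $\Gamma$ and $t$ is the successor of $v$, then $t\ne u$ and $N(u,t)\ge N(v,t)$, so the arc $u\to t$ shortens $\Gamma$. By Lemma 3.2, the same shortcut proves:

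> $(*)$ There are no chains $X,Y$ such that $X$ leads $Y$ and $\Gamma\cap(X\cup Y)=\{x_i,y_i\}$ for some $i$.

*Reduction to a triangle.* Call $t\notin\Gamma$ *lower* if it is below an item of $\Gamma$, and *upper* otherwise. A lower item is above no item of $\Gamma$. Put
$$W(t)=\begin{cases}\{u\in\Gamma: t<u\},& t\text{ lower},\\ \{u\in\Gamma: u\not<t\},& t\text{ upper}.\end{cases}$$
Applied to one-item chains, $(*)$ says that
$$\text{for all distinct } u,v\in\Gamma,\text{ some } W(t)\text{ contains } u\text{ but not } v. \tag{2}$$
So none of the sets $\{t:u\in W(t)\}$, for $u\in\Gamma$, contains another. If $|\Gamma|\ge4$, at most three items lie outside $\Gamma$, and a three-element set has no four such subsets. Hence $\Gamma=\{x,y,z\}$, with at most four items outside.

Say that $t$ *delays* $u$ if $W(t)=\{u\}$, and *advances* $u$ if $W(t)=\Gamma\setminus\{u\}$. The relations of such a $t$ with $\Gamma$ are exactly these:

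| | $t$ lower | $t$ upper |
|---|---|---|
| $t$ delays $u$ | below $u$ | above the other two |
| $t$ advances $u$ | below the other two | above $u$ |

By (2), whenever $u\ne v$, either $u$ is delayed or $v$ is advanced. Thus all three items are delayed, or all three are advanced, or two of them are both delayed and advanced. Duality exchanges delaying with advancing, so two cases remain.

*Case 1: $x,y,z$ are delayed by $p,q,s$ respectively.* We may assume that $p$ and $q$ are of the same kind. If they are lower, put $X=(p<x)$ and $Y=(q<y)$. If they are upper, put $X=(x<q)$ and $Y=(y<p)$.

By the table and transitivity, two of $p,q,s$ are incomparable if they are of the same kind, and otherwise the lower is below the upper. So there is no relation between $X$ and $Y$, and each of $z,s$ relates to $x_j$ as it does to $y_j$.

By $(*)$, neither chain leads the other, so there is a seventh item $w$. Now $X$ leads $Y$ if it has at least as many items below $w$, and at most as many above $w$, as $Y$ has. The same holds with $X$ and $Y$ exchanged. Hence one chain, say $X$, has strictly more items both below and above $w$. This means that $x_1<w<x_2$ and that $w$ is incomparable with both items of $Y$.

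Then $(x_1<w)$ leads $Y$. Indeed, (1) is vacuous for $t=x_2$, and for $t\in\{z,s\}$ the only new conditions follow from
$$t<w\Rightarrow t<x_2\Rightarrow t<y_2,\qquad y_2<t\Rightarrow x_2<t\Rightarrow w<t.$$
Dually, $Y$ leads $(w<x_2)$. Since $(x,y)$ is $(x_1,y_1)$ or $(x_2,y_2)$, one of these contradicts $(*)$.

*Case 2: each of $x,y$ is both delayed and advanced.* This accounts for all four outside items, two belonging to $x$ and two to $y$.

Suppose that both items of $x$ are lower, say $p<x$ and $p'<y,z$. We claim that $(p'<z)$ leads $(p<x)$. Neither $p$ nor $x$ is below $z$, hence neither is below $p'$. Any remaining item $t$ is $y$ or belongs to $y$, so it relates to $z$ as it does to $x$. It is not below $p'$, for it would then be below all of $\Gamma$. Finally, if $p<t$, then $t$ is neither $y$ nor below $y$ or $z$. By the table it is above $y$ or $z$, so $p'<t$. This proves the claim and contradicts $(*)$.

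By duality and symmetry, then, $x$ has one lower item $p^-$ and one upper item $p^+$, and $y$ likewise has $q^-$ and $q^+$. Up to exchanging $x$ and $y$, the table leaves three possibilities.

(a) $p^-<y,z<p^+$ and $q^-<x,z<q^+$. These relations generate $P$. Exchanging $x$ with $y$ and $p^\pm$ with $q^\pm$ is an automorphism, so $x,y$ are tied.

(b) $p^-<x<p^+$ and $q^-<y<q^+$. Here $z$ is isolated, and the only possible further relations are $p^-<q^+$ and $q^-<p^+$. If both hold, $x,y$ are tied as in (a). Otherwise one of the two three-item chains leads the other, contrary to $(*)$.

(c) $p^-<x<p^+$ and $q^-<x,z<q^+$. Here $y$ is isolated, and the only possible further generating relations are $q^-<p^-$ and $p^+<q^+$. If both or neither hold, exchanging the signs maps $P$ to its dual and fixes $\Gamma$, so $x,y$ are tied. Otherwise, by duality, only $q^-<p^-$ holds. The extensions of $P-y$ then arise by inserting $z$ between $q^-$ and $q^+$ in
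$$q^-p^-x\,p^+q^+\qquad\text{or}\qquad q^-p^-x\,q^+p^+ .$$
There are seven. In four, $z\prec x$ and $x$ is fourth. In the other three, $x\prec z$ and $x$ is third. Inserting $y$ gives $e(P)=49$, $N(z,x)=28$ and $N(y,x)=4\cdot4+3\cdot3=25$. So $z\to x$ and $y\to x$.

A directed triangle has neither a tied pair nor two arcs into one vertex, so every possibility is contradictory. □

The *majority learner* proposes any ranking that respects all majority arcs of the current position. By Theorem 3.3, such a ranking exists on at most seven items.

**Proposition 3.4 (Halving).** *On at most seven items, every counterexample to the majority learner leaves at most half of the extensions. Hence $Q(P)\le\lfloor\log_2e(P)\rfloor+1$.*

*Proof.* If the answer reveals $u<v$, the proposal put $v$ before $u$. So $u\to v$ fails, and $N(u,v)\le e(P)/2$. The target always survives, so there are at most $\lfloor\log_2e(P)\rfloor$ counterexamples. □

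## 4. At most six items

**Theorem 4.1.** *$Q(1),\dots,Q(6)=1,2,3,5,7,10$.*

*Proof.* The upper bounds are Proposition 3.4. For $n\le5$, the oracle inserts the items one at a time by Proposition 3.1(2), privately completing the chain after each insertion. This gives $\sum_{k\le n}\lfloor\log_2k\rfloor=0,1,2,4,6$ splits.

For $n=6$ we need nine. The oracle splits three disjoint pairs, and then splits the bottom items of two of them against each other. After renaming, the position is $[abc,ad,xy]$. The fifth split is $\{c,y\}$.

- If $c<y$, then $x$ can occupy four gaps of the chain $abcy$. Inserting it gives two splits.
- If $y<c$, the oracle privately adds $a<y$ and $x<b$, so that $\{a,x\}<\{b,y\}<c$. It then splits $\{a,x\}$ and $\{b,y\}$.

In both cases seven splits have been made, and $a,b,c,x,y$ form a chain with $a$ first or second. The only constraint on $d$ is $a<d$, so $d$ can occupy at least four gaps. Inserting it gives two more splits. □

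## 5. Seven items

**Theorem 5.1.** *$Q(7)\ge12$.*

*Proof.* Make nine splits on six of the items and privately complete their order. The last item has seven gaps, which gives two more splits. □

**Theorem 5.2.** *$Q(7)=12$, and the majority learner attains this value.*

*Proof.* Suppose that the majority learner receives twelve counterexamples, and let $P_t$ be the position after $t$ of them. Proposition 3.4 and $e(P_{12})\ge1$ give $e(P_t)\ge2^{12-t}$. So the relation $u<v$ added to $P_t$ satisfies
$$2^{11-t}\le N(u,v)\le N(v,u). \tag{3}$$
Call a pair *usable* if both of its counts reach the threshold $2^{11-t}$. By (3), the oracle returns a usable pair, and the next position is its smaller side (either side, in a tie).

Condition (3) is invariant under renaming and duality. We show that, up to these symmetries, it allows only the following positions.

| $t$ | $P_t$ | $e(P_t)$ | threshold | possible $P_{t+1}$ |
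|---|---|---|---|---|
| 1 | $[ab]$ | 2520 | 1024 | $[ab,xy]$ |
| 2 | $[ab,xy]$ | 1260 | 512 | $[ab,cd,xy]$, $A$ |
| 3 | $[ab,cd,xy]$ | 630 | 256 | $B$ |
| 3 | $A=[abc,ad]$ | 630 | 256 | $B,C$ |
| 4 | $B=[abc,ad,xy]$ | 315 | 128 | $D,E,F$ |
| 4 | $C=[abc,ad,zb]$ | 294 | 128 | $F$ |
| 5 | $D=[abc,ad,xyd]$ | 133 | 64 | $G$ |
| 5 | $E=[abcy,ad,xy]$ | 133 | 64 | none |
| 5 | $F=[abc,ad,zb,xy]$ | 147 | 64 | $G,H$ |
| 6 | $G=[abc,ad,zb,xyd]$ | 65 | 32 | none |
| 6 | $H=[abc,ad,xzb,xy]$ | 66 | 32 | $I$ |
| 7 | $I=[adbc,xzb,xy]$ | 32 | 16 | none |

The table leaves no $P_8$, so verifying its rows finishes the proof.

An extension of a disjoint union is a shuffle of extensions of its parts. In particular, the proportions within one part do not depend on the others. When an isolated item is inserted into all extensions of a part, the number of results in which it precedes $v$ is the *place sum* of $v$: the sum of the places of $v$ over those extensions.

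More generally, the $i$th item of an $r$-chain precedes the $j$th item of a $k$-chain in $\sum_{h=0}^{j-1}\binom{i-1+h}{h}\binom{r-i+k-h}{k-h}$ shuffles. We need three instances, listed for $j=1,\dots,k$.

| $r$-chain | $k$ | shuffles | $x\prec j$th | $y\prec j$th | $d\prec j$th |
|---|---|---|---|---|---|
| $xy$ | 4 | 15 | 5, 9, 12, 14 | 1, 3, 6, 10 | |
| $xy$ | 5 | 21 | 6, 11, 15, 18, 20 | 1, 3, 6, 10, 15 | |
| $xyd$ | 4 | 35 | 15, 25, 31, 34 | 5, 13, 22, 30 | 1, 4, 10, 20 |

*The first three rows.* Two isolated items, two bottom items or two top items are tied, and give the listed successors or their duals. Every other incomparable pair divides the extensions as $1:2$ or $1:5$, and $e(P_t)/3$ is below the threshold.

*Row $A$.* The four listed items have the extensions $adbc$, $abdc$, $abcd$. A pair among them leaves at most $210$. An isolated item $z$ precedes $a,b,c,d$ in $3,\mathbf 7,11,9$ cases out of $15$, each case standing for $42$ extensions. Since $6\cdot42<256$, only $z<b$ qualifies, giving $C$. Two isolated items give $B$.

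*Row $B$.* Pairs within $\{a,b,c,d,z\}$ have the same proportions as in $A$, and both the total and the threshold have halved. So only $z<b$ qualifies among them, giving $F$. The pairs $\{z,x\}$ and $\{z,y\}$ divide as $1:2$.

For the remaining pairs, shuffle $xy$ with the three words of row $A$. There are $45$ cases, each standing for $7$ extensions, so a usable count lies in $[19,26]$.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $x$ precedes | 15 | 30 | 40 | 35 |
| $y$ precedes | 3 | 12 | **26** | **19** |

The smaller sides are $c<y$, giving $E$, and $y<d$, giving $D$.

*Row $C$.* The five listed items have the extensions
$$adzbc,\quad azdbc,\quad azbdc,\quad azbcd,\quad zadbc,\quad zabdc,\quad zabcd. \tag{4}$$
A pair among them leaves at most $\frac37\cdot294=126$. Inserting one isolated item gives $42$ cases, each standing for $7$ extensions, so a usable place sum lies in $[19,23]$. The place sums of $a,z,b,c,d$ are $10,12,24,33,26$. This leaves only the pair of isolated items, giving $F$.

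*Rows $D$ and $E$.* In each, the six listed items have $19$ extensions, so a pair among them leaves at most $9\cdot7=63$. A pair $\{z,v\}$ is usable exactly when the place sum of $v$ lies in $[64,69]$.

For $D$, take the $20$ shuffles of $abc$ with $xyd$, in which each chain has place sums $35,70,105$, and discard $xydabc$. The sums for $a,b,c,x,y,d$ become $31,\mathbf{65},99,34,\mathbf{68},102$. The smaller sides are $z<b$ and $y<z$. The first gives $G$. The second gives its dual, under $a\leftrightarrow d$, $b\leftrightarrow y$, $c\leftrightarrow x$.

For $E$, the item $x$ lies in the five gaps of $abcy$ in $4,5,5,5,0$ extensions, and $d$ lies in them in $0,5,5,5,4$. Also $d\prec x$ in $6$. So the sums for $a,b,c,y,x,d$ are $23,52,81,110,55,78$, and none is usable.

*Row $F$.* A pair within $\{a,b,c,d,z\}$ leaves at most $\frac37\cdot147=63$. Shuffling $xy$ with the words (4) gives the other counts.

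| | $a$ | $z$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|---|
| $x$ precedes | 57 | **66** | 114 | 136 | 117 |
| $y$ precedes | 13 | 18 | 54 | 95 | **65** |

The usable range is $[64,83]$. So we get $x<z$, giving $H$, or $y<d$, giving $G$.

*Row $G$.* Take the $70$ shuffles of $xyd$ with $azbc$ or $zabc$, and discard the five with $d\prec a$:
$$xydazbc,\quad zxydabc,\quad xzydabc,\quad xyzdabc,\quad xydzabc.$$
Then $N(a,z)=34$, and the other counts are as follows.

| | $a$ | $z$ | $b$ | $c$ |
|---|---|---|---|---|
| $x$ precedes | 35 | 36 | 57 | 63 |
| $y$ precedes | 13 | 15 | 39 | 55 |
| $d$ precedes | 0 | 3 | 15 | 35 |

None is $32$ or $33$.

*Row $H$.* Insert $d$ after $a$, and $y$ after $x$, into each of the three orders of the other five items. A column headed $uv$ counts $u\prec v$.

| | total | $ax$ | $za$ | $dx$ | $dz$ | $db$ | $dc$ | $dy$ | $ya$ | $yz$ | $yb$ | $yc$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
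| $axzbc$ | 24 | 24 | 0 | 4 | 9 | 14 | 19 | 14 | 0 | 6 | 12 | 18 |
| $xazbc$ | 24 | 0 | 0 | 0 | 6 | 12 | 18 | 10 | 4 | 9 | 14 | 19 |
| $xzabc$ | 18 | 0 | 18 | 0 | 0 | 6 | 12 | 6 | 6 | 3 | 10 | 14 |
| sum | 66 | 24 | 18 | 4 | 15 | **32** | 49 | 30 | 10 | 18 | 36 | 51 |

Only $N(d,b)$ lies in $[32,34]$, giving $I$.

*Row $I$.* Without $y$, an extension is one of $xzad$, $xazd$, $xadz$, $axzd$, $axdz$, $adxz$, followed by $bc$. These admit $y$ in $6,6,6,5,5,4$ ways. So $x$ precedes $a,d$ in $18,28$ extensions, $z$ precedes $a,d$ in $6,17$, and $y$ precedes $a,z,d,b,c$ in $4,10,11,20,26$. None is $16$.

Thus the majority learner receives at most eleven counterexamples. Theorem 5.1 gives the matching lower bound. □

**Corollary 5.3.** *The identity $Q(n)=\lfloor\log_2n!\rfloor+1$ first fails at $n=7$. If $S(n)$ is the worst-case number of comparisons needed to sort $n$ items, then $Q(n)=S(n)$ for $3\le n\le6$, while $Q(7)=S(7)-1$.*

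*Proof.* Compare Theorems 4.1 and 5.2 with the table of Section 1 and with the classical values $S(3),\dots,S(7)=3,5,7,10,13$ [8]. □

## 6. The frontier

Inserting an eighth item gives three more splits, so $Q(8)\ge15$. If one accepts the computer result [6] that majority cycles need nine points, the proof of Proposition 3.4 also gives $Q(8)\le16$. Nothing above depends on that result, but it narrows Question 9.1 of [1] to two values.

**Question 6.1.** Is $Q(8)$ equal to $15$ or to $16$, and is the majority learner still optimal?

## References

[1] Korea Superintelligence Labs, *Ranking from counterexamples: the exact query complexity for at most seven items, and the failure of the sorting pattern at seven*, manuscript, 2026. Its Theorems 4.1, 4.2, 5.1 and 5.2 and Corollary 5.3 are the statements reproved here.

[2] N. Alon, S. Moran and S. Moran, *Sorting from Counterexamples*, arXiv:2608.21579 (2026). Introduces the game.

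[3] M. Azad, I. Chikalov, S. Hussain and M. Moshkov, *Sorting by Decision Trees with Hypotheses (extended abstract)*, CS&P 2021, CEUR Workshop Proceedings **2951**, 126–130. Cited as reported in [1].

[4] D. Angluin, *Queries and concept learning*, Machine Learning **2** (1988), 319–342. Majority vote for equivalence queries.

[5] P. C. Fishburn, *On the family of linear extensions of a partial order*, J. Combin. Theory Ser. B **17** (1974), 240–243.

[6] W. V. Gehrlein and P. C. Fishburn, *Linear extension majority cycles for small ($n\le9$) partial orders*, Comput. Math. Appl. **20** (1990), 41–44. Used only in Section 6.

[7] A. Gupta, *Balance Constants, Majority Cycles, and the Gold Partition Conjecture through Fourteen Elements*, arXiv:2607.23926 (2026). Extends the census of majority cycles to fourteen points.

[8] D. E. Knuth, *The Art of Computer Programming, Volume 3: Sorting and Searching*, second edition, Addison–Wesley, 1998, §5.3.1. Its values of $S(n)$ enter only Corollary 5.3.

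[9] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2** (1988), 285–318. Halving and mistake trees.

[10] E. J. Olson and B. E. Sagan, *On the 1/3–2/3 Conjecture*, arXiv:1706.04985. The two symmetry facts of Section 2.
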